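# ON THE EMBEDDING SPACE OF SET OPTIMIZATION AND THE FACE LATTICE OF THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa's derivatives for set optimization take their values in an ordered space of pairs of cone-convex sets. We ask how much of the ordering cone this space determines. Its norm is finite for some base exactly when the cone is a polyhedral cone in a finite dimensional space. For such cones, we prove that two embedding spaces are order isomorphic, or isometric, if and only if the cones have isomorphic face lattices. We also show that each of these spaces embeds isometrically, with its order, into the embedding space of the Pareto cone with one more dimension. The extra dimension is necessary unless the cone is simplicial. The main tool is a composition theorem for differences of continuous convex functions on polytopes which requires no Lipschitz condition.

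*2020 Mathematics Subject Classification.* 90C48, 46A40, 26B25, 52B05.

*Key words and phrases.* Set optimization, embedding space, d.c. function, face lattice, barycentric subdivision.

## 1. Introduction

In what follows, $E\neq\{0\}$ is a real locally convex space, $K\subset E$ is a closed convex pointed cone with nonempty interior, and $K^+$ is its positive polar cone. The pair $(E',K')$ is of the same kind. Calling $K$ *polyhedral* includes the assumption $\dim E<\infty$.

Let $\mathcal G_K$ consist of the nonempty sets $A\subset E$ such that $A+K$ is convex and every $y^*\in K^+$ is bounded below on $A$. Write $A\le^l_K B$ if $\operatorname{cl}(A+K)\supset B$. A map $F:X\to\mathcal G_K$ gives the set optimization problem

$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } x\in X,$$

where values are compared by $\le^l_K$.

Following Rådström [9], Kuroiwa and Nuriya [8] identify two pairs $(A,B)$, $(C,D)\in\mathcal G_K^2$ when $\operatorname{cl}(A+D+K)=\operatorname{cl}(B+C+K)$. The classes $[A,B]$ form a vector space $\mathcal V_K$, ordered by the cone $\mu(K)=\{[A,B]\mid B\le_K^l A\}$; see [2] for recent work on this construction. A *base* of $K^+$ will mean a w\*-closed convex set $W$ with $0\notin W$ and $\mathbb R_+W=K^+$. The derivatives and optimality conditions of Kuroiwa [7] are formulated under the assumption

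$$|[A,B]|_W:=\sup_{y^*\in W}\bigl|\inf\langle y^*,A\rangle-\inf\langle y^*,B\rangle\bigr|<\infty\quad\text{for all }[A,B]\in\mathcal V_K. \tag{1}$$

Once (SP) is embedded, this calculus uses only the order and the norm of $\mathcal V_K$. We therefore ask: *when do two ordering cones give the same embedding space?*

For polyhedral cones, the completion of $\mathcal V_K$ depends only on $\dim E$, and so does the subspace formed from bounded sets (Remark 4.7). We show that $\mathcal V_K$ itself determines the face lattice of $K$, and that the face lattice determines $\mathcal V_K$.

The first statement is a theorem of Banach–Stone type. The second depends on composing convex functions with piecewise affine maps up to the boundary of their domain. Hartman's composition theorem for d.c. functions, that is, differences of convex functions, needs an open domain for the outer function [4]. Its extension by Veselý and Zajíček [12, Theorem 4.2] needs the outer function to be, at least locally, a difference of Lipschitz convex functions. This condition cannot simply be dropped, even for piecewise affine inner maps [12, Example 4.3]. It fails in $\mathcal V_K$, and we remove it for maps adapted to barycentric subdivisions. Vernicos used such subdivisions to compare the Hilbert metrics of polytopes, and the bi-Lipschitz class of those metrics depends only on the dimension, see [11, Section 7]. For the structure of the space of d.c. functions on an interval, with a different norm, see [13].

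In Section 2 we represent $\mathcal V_K$ by functions and determine when (1) can hold. In Section 3 we recover the faces of $K^+$ from $\mathcal V_K$ for arbitrary finite dimensional cones. We prove the composition theorem and the classification in Section 4. Finally, in Section 5 we study embeddings and the transfer of set optimization problems from one cone to another.

## 2. Preliminaries: the embedding space as a space of functions

For a nonempty compact convex set $P$, let $\Gamma(P)$ be the cone of real-valued lower semicontinuous convex functions on $P$, and let $\mathcal D(P)=\Gamma(P)-\Gamma(P)$, ordered pointwise. Order isomorphisms and order embeddings are always understood to be linear. Fix $e\in\operatorname{int}K$. By Alaoglu's theorem,

$$P_K=\{y^*\in K^+\mid\langle y^*,e\rangle=1\}$$

is a w\*-compact base of $K^+$. The following representation is of the kind introduced by Hörmander [6].

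**Lemma 2.1.** *The space $\mathcal D(P)$ is a vector lattice and an algebra under the pointwise operations. If $P$ is a polytope, it is a dense subspace of $C(P)$. The map*

$$[A,B]\mapsto\inf\langle\cdot,A\rangle-\inf\langle\cdot,B\rangle$$

*is an order isomorphism from $\mathcal V_K$ onto $\mathcal D(P_K)$.*

*Proof.* Members of $\Gamma(P)$ are bounded below, so each member of $\mathcal D(P)$ is a difference of nonnegative members of $\Gamma(P)$. For such functions $f,g$, the identities

$$|f-g|=2\max\{f,g\}-f-g,\qquad 2fg=(f+g)^2-f^2-g^2$$

give the first assertion. A finite convex function on a polytope is upper semicontinuous [3], so the second follows from the Stone–Weierstrass theorem.

By [7, Lemma 2.1], $A\le_K^lB$ is equivalent to $\inf\langle\cdot,A\rangle\le\inf\langle\cdot,B\rangle$ on $K^+$. Hence the displayed map is a well-defined order embedding. Each $f\in\Gamma(P_K)$ is a supremum of functions $c-\langle\cdot,a\rangle=-\langle\cdot,a-ce\rangle$ with $a\in E$. Thus $-f=\inf\langle\cdot,A\rangle$ for the convex set $A=\{a\mid-\langle\cdot,a\rangle\le f\}$, and the map is onto. □

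The next result is related to the characterization of polytopes by convex functions in [3].

**Proposition 2.2.** *The following are equivalent:*

1. *condition (1) holds for some base $W$;*
2. *$\mathcal V_K$ has an order unit;*
3. *$K$ is polyhedral.*

*For every base $W$ satisfying (1), the space $(\mathcal V_K,|\cdot|_W)$ is isometrically order isomorphic to $(\mathcal D(P_K),\|\cdot\|_\infty)$.*

*Proof.* Write $P=P_K$, and assume (1). By separation there is $e_0\in E$ with $\langle\cdot,e_0\rangle\ge1$ on $W$. Choose $\delta>0$ with $e-\delta e_0\in K$. Then $\langle\cdot,e\rangle\ge\delta$ on $W$, so $\|f\|_\infty\le|f|_W/\delta$ by homogeneity. Hence the constant $1$ is an order unit.

Assume next that there is an order unit. Then there is one with $g\ge1$, and an inequality $g^2\le cg$ shows that $g$ is bounded. So all members of $\mathcal D(P)$ are bounded.

Suppose that $P$ has infinitely many extreme points. If an open set $O\subset P$ contains infinitely many of them, choose open neighborhoods in $O$ of two of them, with disjoint closures. For one of these neighborhoods $U$, the set $O\setminus\operatorname{cl}U$ still contains infinitely many extreme points. Repeating this, we obtain disjoint open sets $U_1,U_2,\dots$, each containing an extreme point. Open slices form a neighborhood base at an extreme point [1, Proposition 25.13]. Hence there are continuous affine functions $a_n$ with $\{a_n>0\}\subset U_n$ and $\max_Pa_n=n$. Then $\sup_n a_n^+$ is an unbounded member of $\Gamma(P)$, a contradiction.

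Therefore $P=\operatorname{co}\{w_1,\dots,w_N\}$ and $K=\{y\mid\langle w_j,y\rangle\ge0,\ j\le N\}$. As $K$ is pointed, $\dim E\le N$. Conversely, if $K$ is polyhedral, (1) holds with $W=P$ by Lemma 2.1.

Finally, let $W$ satisfy (1). It is compact, since $|[\{e\},\{0\}]|_W<\infty$. The function $g(y)=\min\{s>0\mid y\in sW\}$ belongs to $\Gamma(P)$ and has a positive minimum, and $|f|_W=\|f/g\|_\infty$. For large $c$ we have $1/g+cg\in\Gamma(P)$, so $1/g\in\mathcal D(P)$. Thus $f\mapsto f/g$ is the required isomorphism. □

From now on we identify $\mathcal V_K$ with $\mathcal D(P_K)$, and use the supremum norm when $K$ is polyhedral.

## 3. Recovering the faces from the order

In this section $P$ and $Q$ are finite dimensional compact convex sets, not necessarily polytopes. Let $\mathcal F(P)$ be the set of nonempty faces of $P$, including $P$, ordered by inclusion. The relative interiors $\operatorname{ri}G$, $G\in\mathcal F(P)$, partition $P$. The restriction of a member of $\mathcal D(P)$ to each of them is locally Lipschitz, see [10, Theorems 10.4 and 18.2].

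**Lemma 3.1.** *Every nonzero linear lattice homomorphism $\chi:\mathcal D(P)\to\mathbb R$ is a positive multiple of the evaluation at a point of $P$.*

*Proof.* Since $|f|\le t+f^2/t$ for all $t>0$, the equality $\chi(1)=0$ would force $\chi=0$. So we may assume $\chi(1)=1$. Let $P\subset\mathbb R^d$. On affine functions, $\chi$ is the evaluation at a point of $\mathbb R^d$, and this point lies in $P$ by positivity. Translate it to $0$. For the maximum norm, we then have $\chi(\|\cdot\|)=0$.

Let $f\in\Gamma(P)$. Its affine minorants give $\chi(f)\ge f(0)$. Suppose that the inequality is strict, and normalize so that $f(0)=0$ and $\chi(f)>1$. Let $G$ be the face with $0\in\operatorname{ri}G$, and let $L$ be its linear span. Choose $r,R>0$ such that the compact convex set $S=\{x\in P\mid f(x)\le1\}$ satisfies

$$\{z\in L\mid\|z\|\le r\}\subset S\subset\{x\mid\|x\|\le R\}.$$

Let $p$ and $q$ be the gauges of the closed convex sets $S$ and $S+L$. They belong to $\Gamma(P)$, because $f(tx)\le tf(x)$ for $x\in P$ and $0\le t\le1$.

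We have $\min\{f-1,1-p\}\le0$ on $P$, and applying $\chi$ gives $\chi(p)\ge1$. If $x=ts+z$ with $t>0$, $s\in S$ and $z\in L$, then $p(x)\le t+(\|x\|+tR)/r$. Hence

$$p\le(1+R/r)\,q+\|\cdot\|/r,$$

and so $\chi(q)>0$.

The set

$$C_n=\operatorname{co}\{x\in P\mid\operatorname{dist}(x,L)\ge1/n,\ q(x)\le n\}$$

is compact. It is disjoint from $L$, since $P\setminus G$ is convex and $P\cap L=G$. Choose a linear function $\ell_n$ which vanishes on $L$ and is at least $n$ on $C_n$. Then $(q-\ell_n)^+$ vanishes on $G\cup C_n$. Every point of $P$ lies in this set for all large $n$, so

$$g=\sum_{n\ge1}(q-\ell_n)^+\in\Gamma(P).$$

But $\chi(g)\ge\sum_{n\le m}\chi(q-\ell_n)=m\chi(q)$ for every $m$, a contradiction. □

The faces are detected by the following steep functions.

**Lemma 3.2.** *Let $H\in\mathcal F(Q)$, and let $\ell$ be affine and nonnegative on $H$. If $y,y_1,y_2,\ldots\in H$ and $\ell(y)=0<\ell(y_n)$ for all $n$, then some $f\in\Gamma(Q)$ satisfies $f(y)-f(y_n)\ge2^{-n}$ for all $n$.*

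*Proof.* On $H$, the function $f=\sum_{n\ge1}2^{-n}(1-\ell/\ell(y_n))^+$ has this property. It remains to see that a bounded $f\in\Gamma(H)$ has a bounded extension in $\Gamma(Q)$.

There is a finite chain of faces from $H$ to $Q$, each exposed in the next. So we may assume that $H=\{\lambda=0\}\cap Q$, where $\lambda$ is affine and nonnegative on $Q$. For each affine function $a$ with $a\le f$ on $H$, compactness gives $c_a\ge0$ such that $a-c_a\lambda\le1+\sup f$ on $Q$. The function $\sup_a(a-c_a\lambda)$ is the extension. □

**Lemma 3.3.** *Let $\tau:P\to Q$ satisfy $f\circ\tau\in\mathcal D(P)$ for all $f\in\mathcal D(Q)$. For $G\in\mathcal F(P)$, let $\theta(G)$ be the smallest face of $Q$ containing $\tau(G)$. Then $\tau(\operatorname{ri}G)\subset\operatorname{ri}\theta(G)$.*

*Proof.* Suppose that $x\in\operatorname{ri}G$ and $\tau(x)\notin\operatorname{ri}\theta(G)$. Choose an affine function $\ell$ which is nonnegative and not identically zero on $\theta(G)$, with $\ell(\tau(x))=0$. By the minimality of $\theta(G)$, there is $z\in G$ with $\ell(\tau(z))>0$.

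The function $\ell\circ\tau\in\mathcal D(P)$ is continuous on the segment $[x,z]$. Replace $x$ by its last zero on this segment, which still lies in $\operatorname{ri}G$, and put $x_n=x+4^{-n}(z-x)$. Lemma 3.2 gives $f\in\Gamma(Q)$ with

$$f(\tau(x))-f(\tau(x_n))\ge2^{-n}.$$

This contradicts the local Lipschitz continuity of $f\circ\tau$ on $\operatorname{ri}G$. □

**Theorem 3.4.** *Let $E$ and $E'$ be finite dimensional. If $\mathcal V_K$ and $\mathcal V_{K'}$ are order isomorphic, then there is a dimension-preserving isomorphism between the face lattices of $K^+$ and $K'^+$.*

*Proof.* Put $P=P_K$ and $Q=P_{K'}$. An order isomorphism $T:\mathcal D(Q)\to\mathcal D(P)$ preserves the lattice operations. By Lemma 3.1, there are positive functions $c,c'$ and maps $\tau:P\to Q$, $\tau':Q\to P$ such that

$$Tf=c\cdot(f\circ\tau),\qquad T^{-1}g=c'\cdot(g\circ\tau').$$

Applying $T^{-1}T$ and $TT^{-1}$ to constants and affine functions shows that $\tau'=\tau^{-1}$. Moreover, $f\circ\tau=T(f\cdot T^{-1}1)\in\mathcal D(P)$, and similarly for $\tau'$.

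Lemma 3.3 now gives order-preserving maps $\theta,\theta'$ between $\mathcal F(P)$ and $\mathcal F(Q)$. We have $\operatorname{ri}G\subset\operatorname{ri}\theta'(\theta(G))$, so $\theta'(\theta(G))=G$. In the same way $\theta\circ\theta'$ is the identity. The map $\tau$ is locally bi-Lipschitz from $\operatorname{ri}G$ onto $\operatorname{ri}\theta(G)$, so $\theta$ preserves dimensions. Finally, the nonzero faces of $K^+$ are the cones over the members of $\mathcal F(P)$. □

## 4. Barycentric maps and the classification of embedding spaces

Now let $P$ and $Q$ be polytopes, each regarded as a subset of its affine hull, and let $d=\dim P$. Denote the centroid of a face $G$ by $b_G$. A *flag* is a chain $G_0\subset\dots\subset G_d=P$ of faces with $\dim G_i=i$. The *flag simplices* $\operatorname{co}\{b_{G_0},\dots,b_{G_d}\}$ form the barycentric subdivision of $P$. A map which is affine on each flag simplex is determined by its values at the points $b_G$, and these values may be chosen freely.

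**Definition 4.1.** Let $\theta:\mathcal F(P)\to\mathcal F(Q)$ be order-preserving. Its *barycentric map* is the map $\tau:P\to Q$ which is affine on each flag simplex and satisfies $\tau(b_G)=b_{\theta(G)}$.

A function $u:P\to[0,\infty)$ is *admissible* if it is affine on each flag simplex, and $u(b_G)=0$ implies $u(b_H)=0$ for all faces $H\subset G$. For $0\le k\le d$, its *truncation* $u^k$ is the function, affine on each flag simplex, with

$$u^k(b_G)=\begin{cases}u(b_G)&\text{if }\dim G\ge k,\\0&\text{if }\dim G<k.\end{cases}$$

Thus $u=u^0\ge u^1\ge\dots\ge u^d\ge0$. Across each interior wall of the subdivision, one particular truncation bends concavely, and the later ones do not bend at all. The next lemma uses that truncation to compensate for the earlier ones.

**Lemma 4.2.** *Let $d\geq 1$, and let $u_1,\dots,u_N$ be admissible. There is $M\ge1$ with the following property. If $\Phi:\mathbb R^N\to\mathbb R$ is $C^1$, convex and nonincreasing in each variable, then for every $\varepsilon\in\{0,1\}^N$ the function*

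$$h_\varepsilon=\sum_{k_1=\varepsilon_1}^d\cdots\sum_{k_N=\varepsilon_N}^d M^{k_1+\dots+k_N}\,\Phi\bigl(u_1^{k_1},\dots,u_N^{k_N}\bigr) \tag{2}$$

*is convex on $P$.*

*Proof.* Let $\Delta$ and $\tilde\Delta$ be flag simplices with a common facet, which we call a wall. Their flags differ in exactly one member, say $G_i\ne\tilde G_i$, where $0\le i<d$. The points $b_{G_0},\dots,b_{G_{i+1}}$ are an affine basis of $\operatorname{aff}G_{i+1}$, so

$$b_{\tilde G_i}=\sum_{l=0}^{i+1}c_l\,b_{G_l},\qquad\sum_{l=0}^{i+1} c_l=1.$$

We have $c_{i+1}>0$, as is seen by applying an affine function which vanishes on $G_i$ and is positive on $G_{i+1}\setminus G_i$.

For a function $v$ which is affine on each flag simplex, put

$$\beta(v)=\sum_{l=0}^{i+1}c_l\,v(b_{G_l})-v(b_{\tilde G_i}).$$

Let $v_\Delta$ be the affine extension of $v|_\Delta$. Let $\alpha$ be the affine function which is $0$ on the wall and $1$ at $b_{\tilde G_i}$. Then

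$$v=v_\Delta-\beta(v)\,\alpha\quad\text{on }\tilde\Delta. \tag{3}$$

For an admissible $u$, the definition of the truncations gives

$$\beta(u^{i+1})=c_{i+1}u(b_{G_{i+1}})\ge0,\qquad\beta(u^k)=0\quad(k\ge i+2).$$

If $\beta(u^{i+1})=0$, then $u$ vanishes at the centroids of all faces of $G_{i+1}$, and $\beta(u^k)=0$ for every $k$. In either case,

$$\sum_{k=0}^iM^k|\beta(u^k)|\le M^{i+1}\beta(u^{i+1})$$

for all large $M$. Fix $M$ so that this holds for $u_1,\dots,u_N$ and for all of the finitely many pairs $(\Delta,\tilde\Delta)$. Since $\varepsilon_j\le1\le i+1$, it follows that

$$\sum_{k=\varepsilon_j}^dM^k a_k\,\beta(u_j^k)\ge0\quad\text{whenever }0\le a_0\le\dots\le a_d. \tag{4}$$

The function $h_\varepsilon$ is continuous, and it is convex on each flag simplex. Let a line $x+t\xi$ cross the wall transversally from $\Delta$ to $\tilde\Delta$, at a relative interior point $x$ of the wall. By (3), the derivative of $h_\varepsilon$ along this line jumps at $t=0$ by the positive factor $\alpha(x+\xi)$ times

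$$\sum_{j=1}^N\ \sum_{k_1,\dots,k_N}M^{k_1+\dots+k_N}\,(-\partial_j\Phi)\bigl(u_1^{k_1}(x),\dots,u_N^{k_N}(x)\bigr)\,\beta\bigl(u_j^{k_j}\bigr),$$

where the indices range as in (2).

Fix $j$ and the indices $k_l$ with $l\ne j$. The function $-\partial_j\Phi$ is nonnegative, and it is nonincreasing in its $j$th variable. The number $u_j^{k_j}(x)$ is nonincreasing in $k_j$. So the factors $-\partial_j\Phi$ form a nonnegative nondecreasing sequence in $k_j$, and the sum over $k_j$ is nonnegative by (4). Hence the jump is nonnegative.

It follows that $h_\varepsilon$ is convex on every segment in $\operatorname{int}P$ which is transversal to the walls and avoids the simplices of dimension at most $d-2$. These segments are dense among all segments in $P$, so $h_\varepsilon$ is convex. □

**Theorem 4.3.** *Let $P,Q$ be polytopes, and let $\tau:P\to Q$ be a barycentric map. Then $f\circ\tau\in\mathcal D(P)$ for every $f\in\mathcal D(Q)$.*

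*Proof.* We may assume that $f\in\Gamma(Q)$ and that both polytopes have positive dimension. Write $Q=\{\lambda_1\ge0,\dots,\lambda_N\ge0\}$ with affine functions $\lambda_j$, and put $u_j=\lambda_j\circ\tau$. We have $u_j(b_G)=0$ exactly when $\lambda_j$ vanishes on $\theta(G)$. Since $\theta$ preserves order, $u_j$ is admissible.

Write $f=\sup_n a_n$ for a sequence of affine functions $a_n$. By linear programming duality,

$$a_n=m_n-\sum_jt_{nj}\lambda_j,\qquad t_{nj}\ge0,\qquad m_n=\max_Qa_n\le\max_Qf.$$

Put $L_n(z)=m_n-\sum_jt_{nj}z_j$ and $\Phi=\sup_nL_n$. Then $\Phi$ is finite and lower semicontinuous on $\mathbb R^N_+$, and $f\circ\tau=\Phi(u_1,\dots,u_N)$. The functions

$$\Phi_n=\frac1n\log\sum_{l=1}^n\exp(nL_l)$$

satisfy the assumptions of Lemma 4.2, and they converge to $\Phi$ pointwise on $\mathbb R^N_+$. The constant $M$ does not depend on $n$. Therefore the functions $h_\varepsilon$ formed from $\Phi$ by (2) are convex. They are also finite and lower semicontinuous, so $h_\varepsilon\in\Gamma(P)$.

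In the alternating sum of the $h_\varepsilon$, every term with some $k_j\ge1$ cancels when we sum over $\varepsilon_j$. Hence

$$f\circ\tau=\Phi(u_1^0,\dots,u_N^0)=\sum_{\varepsilon\in\{0,1\}^N}(-1)^{\varepsilon_1+\dots+\varepsilon_N}h_\varepsilon\in\mathcal D(P).\qquad\square$$

We can now answer the question of Section 1 for all cones which satisfy (1).

**Theorem 4.4.** *For polyhedral cones $K$ and $K'$, the following are equivalent:*

(i) *$K$ and $K'$ have isomorphic face lattices;*

(ii) *$\mathcal V_K$ and $\mathcal V_{K'}$ are isometrically order isomorphic;*

(iii) *$\mathcal V_K$ and $\mathcal V_{K'}$ are isometric as metric spaces;*

(iv) *$\mathcal V_K$ and $\mathcal V_{K'}$ are order isomorphic.*

*Proof.* By polarity, (i) is equivalent to the existence of an isomorphism $\theta:\mathcal F(P_K)\to\mathcal F(P_{K'})$. The barycentric maps of $\theta$ and $\theta^{-1}$ are inverse to each other. Theorem 4.3, applied to both, shows that $f\mapsto f\circ\tau$ is an isometric order isomorphism. So (i) implies (ii), and clearly (ii) implies (iii).

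Assume (iii). By the Mazur–Ulam theorem there is a surjective linear isometry $T:\mathcal V_{K'}\to\mathcal V_K$. It extends to the completions $C(P_{K'})$ and $C(P_K)$. As $P_K$ is connected, the Banach–Stone theorem shows that $T$ or $-T$ is the composition with a homeomorphism. This gives (iv). Finally, (iv) implies (i) by Theorem 3.4. □

**Example 4.5.** For polyhedral cones in $\mathbb R^3$, the embedding space is classified by the number of facets. The cones $\mathbb R^3_+$ and $\{y\mid y_3\ge|y_1|+|y_2|\}$ give non-isometric spaces. On the other hand, the cones over pentagons form a two-parameter family up to linear isomorphism, and they all give the same space.

**Example 4.6.** Theorem 4.3 fails for general piecewise affine homeomorphisms, even if they map each face onto itself. On $P=[-1,1]\times[0,1]$, let

$$\tau(s,t)=\bigl(s,\ t+\tfrac12\min\{s^+,t,1-t\}\bigr),\qquad f(s,t)=-\sqrt t.$$

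A bounded convex function on $P$ is Lipschitz in $s\in[-\frac12,\frac12]$, uniformly in $t$. However,

$$f(\tau(0,t))-f(\tau(t,t))=\bigl(\sqrt{3/2}-1\bigr)\sqrt t\qquad(0\le t\le\tfrac12).$$

Hence $f\circ\tau\notin\mathcal D(P)$.

**Remark 4.7.** Polytopes of equal dimension are piecewise affinely homeomorphic. So for polyhedral $K$, the completion $C(P_K)$ of $\mathcal V_K$ depends only on $\dim E$. The same holds for the subspace of classes $[A,B]$ with $A,B$ bounded. Indeed, this subspace consists of the restrictions to $P_K$ of d.c. functions on $\operatorname{aff}P_K$. Piecewise affine maps extend to d.c. maps of the whole space, and compositions of such maps are d.c. by [4].

## 5. Embeddings and transfer of set optimization problems

If $K$ is polyhedral with $N$ facets, then $(E,K)$ has an order embedding into $(\mathbb R^m,\mathbb R^m_+)$ only when $m\ge N$. For embedding spaces, the required $m$ does not grow with $N$.

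**Theorem 5.1.** *Let $K,K'$ be polyhedral and $\dim E>\dim E'$. There is a linear map $T:\mathcal V_{K'}\to\mathcal V_K$ such that $Tf$ and $f$ have the same minimum and the same maximum for every $f$. In particular, $T$ is an isometric order embedding.*

*Proof.* Put $P=P_K$, $Q=P_{K'}$ and $d=\dim Q<\dim P$. The case $d=0$ is trivial, so let $d\ge1$. The set

$$\Delta_d=\{r\mid1\ge r_1\ge\dots\ge r_d\ge0\}$$

is a flag simplex of the cube $[0,2]^d$. List the flags of $Q$ as $H^i_0\subset\dots\subset H^i_d$, $i=1,\dots,m$. Let $\tau_i:[0,2]^d\to Q$ be the barycentric map of $G\mapsto H^i_{\dim G}$. The sets $\tau_i(\Delta_d)$ cover $Q$.

Let $\sigma:P\to[0,2]^{d+1}$ be the barycentric map of

$$G\mapsto[0,2]^k\times\{0\}^{d+1-k},\qquad k=\min\{\dim G,d+1\}.$$

Its image is $\Delta_{d+1}$.

For $s=(s_0,\dots,s_d)\in[0,2]^{d+1}$, put $R(s)=(\min\{2s_j,1\})_{j=1}^d$. Let $g\in\Gamma([0,2]^d)$ and $c=\max g-\min g$. By convexity, $g(r)-c\sum_jr_j$ is nonincreasing in each variable on $[0,1]^d$. The components of $R$ are concave, so $g\circ R-c\sum_jR_j$ is convex. Hence composition with $R$ maps $\mathcal D([0,2]^d)$ into $\mathcal D([0,2]^{d+1})$.

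Choose distinct $t_1,\dots,t_m\in[\frac12,1]$, and a continuous piecewise affine partition of unity $\psi_1,\dots,\psi_m$ on $[0,2]$ with $\psi_i(t_i)=1$. Define

$$\tilde f(s)=\sum_{i=1}^m\psi_i(s_0)\,f\bigl(\tau_i(R(s))\bigr),\qquad Tf=\tilde f\circ\sigma.$$

By Theorem 4.3 and Lemma 2.1, $Tf\in\mathcal D(P)$. Every value of $Tf$ is a convex combination of values of $f$. Conversely, for $r\in\Delta_d$ the point $(t_i,r/2)$ lies in $\Delta_{d+1}=\sigma(P)$, and $\tilde f(t_i,r/2)=f(\tau_i(r))$. So every value of $f$ is a value of $Tf$. □

**Theorem 5.2.** *Let $K,K'$ be polyhedral, and assume that there is a linear isometry from $\mathcal V_{K'}$ into $\mathcal V_K$. Then $\dim E\ge\dim E'$. If equality holds, $K$ has at least as many facets as $K'$.*

*Proof.* Put $P=P_K$ and $Q=P_{K'}$, and extend the isometry to $T:C(Q)\to C(P)$. By Holsztyński's theorem [5], there are a closed set $S\subset P$, a continuous surjection $\tau:S\to Q$ and a continuous function $\eta:S\to\{-1,1\}$ such that $Tf=\eta\cdot(f\circ\tau)$ on $S$ for all $f$.

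Assume that $c=\dim Q-\dim P\ge0$. Let $P^{(k)}$ be the union of the faces of $P$ of dimension at most $k$, so that $P^{(-1)}=\emptyset$, and define $Q^{(k)}$ likewise. We prove by downward induction that

$$Q^{(k+c)}\subset\tau\bigl(S\cap P^{(k)}\bigr),\qquad k=\dim P,\dots,0,-1. \tag{5}$$

For $k=\dim P$, this is the surjectivity of $\tau$.

Assume (5) for some $k\ge0$, and let $y\in Q^{(k+c-1)}$. Then $y$ lies in the relative boundary of a face $H$ of dimension $k+c$. Choose $y_n\in\operatorname{ri}H$ converging to $y$, and $x_n\in S\cap P^{(k)}$ with $\tau(x_n)=y_n$. After passing to a subsequence, there is $x\in S\cap P^{(k)}$ with

$$\|x_n-x\|\le4^{-n},\qquad\eta(x_n)=\eta(x),\qquad\tau(x)=y.$$

Apply Lemma 3.2 to an affine function which vanishes at $y$ and is positive on $\operatorname{ri}H$. We obtain $f\in\Gamma(Q)$ with $|Tf(x)-Tf(x_n)|\ge2^{-n}$.

If $x\notin P^{(k-1)}$, then $x$ and all but finitely many $x_n$ lie in the relative interior of the same $k$-dimensional face. This is impossible, because $Tf\in\mathcal D(P)$ is locally Lipschitz there. Hence $x\in P^{(k-1)}$, and (5) follows.

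For $k=-1$, (5) gives $c=0$. For $k=0$, it shows that every vertex of $Q$ is the image of a vertex of $P$. These vertices correspond to the facets of $K'$ and $K$. □

A polyhedral cone $K$ has at least $\dim E$ facets, with equality exactly when it is simplicial. So the last two theorems give the following.

**Corollary 5.3.** *Let $K$ be polyhedral. The least $m$ for which $\mathcal V_K$ has an isometric order embedding into $\mathcal V_{\mathbb R^m_+}$ is $\dim E$ if $K$ is simplicial, and $\dim E+1$ otherwise.*

We return to (SP), with $X$ a convex subset of a normed space. As in [7], let $CF(x,z)$ be the set of limits in $\mathcal V_K$ of $\lambda_n^{-1}[F(x+\lambda_nz),F(x)]$ with $\lambda_n\downarrow0$.

The maps of Theorems 4.4 and 5.1 transfer the embedded form of every problem, but they need not send a class $[A,\{0\}]$ to a class of the same form. Under the assumption below, the transferred problem is again given by a set-valued map. The assumption holds for the maps $F(x)=g(x)+\sum_{i\in I}r_i(x)A_i$ of [7, Example 3.3] whenever $g$ and the $r_i$ are bounded.

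**Corollary 5.4.** *Let $K,K'$ be polyhedral, and assume that their face lattices are isomorphic or that $\dim E'>\dim E$. Let $F:X\to\mathcal G_K$ be such that $\{[F(x),\{0\}]\mid x\in X\}$ is a bounded subset of a finite dimensional subspace. Then there are an isometric order embedding $T:\mathcal V_K\to\mathcal V_{K'}$ and a map $F':X\to\mathcal G_{K'}$ such that*

$$[F'(x),F'(y)]=T[F(x),F(y)],\qquad CF'(x,z)=T\bigl(CF(x,z)\bigr).$$

*The problems (SP) for $F$ and $F'$ have the same minimal and weak minimal solutions in the sense of [7], both local and global.*

*Proof.* Take $T$ from the proof of Theorem 4.4 or from Theorem 5.1. In both cases $T$ preserves minima and maxima. Write

$$T[F(x),\{0\}]=\sum_{i=1}^l s_i(x)[A_i,B_i]$$

with $A_i,B_i\in\mathcal G_{K'}$ and bounded functions $s_i$. Choose $c>\max_i\sup|s_i|$ and put

$$F'(x)=\sum_{i=1}^l\bigl((c+s_i(x))A_i+(c-s_i(x))B_i\bigr).$$

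The first identity follows from Lemma 2.1. The second follows because $T$ is an isometry and all difference quotients of $F$ lie in one finite dimensional subspace.

The relation $F(x)\le^l_KF(y)$ means that the function $[F(y),F(x)]$ has a nonnegative minimum. By [7, Lemma 4.1], the strict relation which defines weak minimality means that this function lies in $\operatorname{Int}\mu(K)$, that is, has a positive minimum. Both conditions are preserved and reflected by $T$. □
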